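# SHARP TRUNCATION ERROR BOUNDS FOR EQUIPMENT REPLACEMENT UNDER TECHNOLOGICAL CHANGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bean, Lohmann and Smith bounded the error of basing a replacement decision on a finite forecast, assuming no speculative motive. Under their assumption we multiply the bound by $1-1/N$, where $N$ is the maximum asset life, and halve it again in expectation by randomizing. Both constants are best possible.

We then prove a bound that needs neither their assumption nor discounting. When the cost of early retirement obeys a power law bound with exponent between one and two, this gives the minimax error of the first decision within absolute constant factors. The result requires that the maximum life span many periods, that the discounted forecast span many lives, and that technology change slowly on average. In this range the new bound can be smaller than the old by an arbitrarily large factor.

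## 1. Introduction

Whether to keep or replace an asset depends on the challengers that will appear later, and these can be forecast only for a limited time. It is therefore useful to know how much a current decision can lose because the forecast ends.

Bean, Lohmann and Smith [1994], hereafter BLS, gave such a guarantee for a model with both revenues and costs. They transform the cash flows by equivalent annual values and solve the problem through a time $T$. If the transformed problem has no speculative motive, the error is at most $\epsilon(T)$, the largest transformed cost of one asset used just after $T$. This asset joins the finite horizon solution to an optimal strategy.

In this paper we improve their theorem in two ways. Let $N$ be the maximum physical life.

First, we keep their hypothesis and their data and change the decision rule. The error is then at most $(1-1/N)\epsilon(T)$, and a randomized rule has expected error at most half of this. No rule achieves smaller constants.

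Second, we drop the hypothesis, which can fail even when technology improves, and join the two strategies by slightly shortening many assets. The resulting bound holds for all data and all discount factors $0<d\le1$.

To describe its size, suppose that retiring an asset $k$ periods early costs at most $K(k/N)^\beta$, where $1\le\beta\le2$. Suppose also that equivalent annual values vary by at most $D/N$ over the forecast. Put

$$\Lambda=\frac{1+d+\cdots+d^{T-1}}{N},\qquad \xi=\max\left\{\frac1N,\ \frac1\Lambda,\ \Big(\frac{D}{K\Lambda}\Big)^{1/\beta}\right\}. \tag{1}$$

If $\xi\le1/10$, the smallest error that any rule can guarantee from a forecast to time $T$ is

$$K\,d^{T}\,\xi^{\beta-1}$$

within absolute constant factors. On the same class, $\epsilon(T)$ can be at least $Kd^T/4$. For smooth costs ($\beta=2$) and no discounting, the technological term decays as $T^{-1/2}$. The error levels off at order $K/N$ because lives are whole numbers of periods.

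Sethi and Chand [1979] and Bean, Lohmann and Smith [1985] give procedures that detect exact forecast horizons. Chand, Hsu and Sethi [2002] survey that literature. For lot sizing, Lee and Denardo [1986], Denardo and Lee [1991] and Chen and Lee [1995] compute attainable error bounds for a given instance. Later work on replacement includes Hartman and Murphy [2006] on stationary finite horizon problems, Schochetman and Smith [2007] on optimality criteria when total costs diverge, and Yatsenko and Hritonenko [2015] on methods for limited forecasts. We know of no earlier determination of the constants or the rate above.

Section 2 states the model. Section 3 proves the error bounds, and Section 4 proves the matching lower bounds. Section 5 gives numerical illustrations, and Section 6 is a summary.

## 2. Problem Statement

We use the model of BLS. Time $t$ is the beginning of period $t$, and $[s,t)$ denotes $\{s,\ldots,t-1\}$. Assets $j=1,\ldots,m$ are challengers. The defender, $j=0$, is available only at time 1.

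A *scenario* $\{j,t,n\}$ installs asset $j$ at time $t$ and keeps it for $n$ periods, where $1\le n\le\bar n^j$. Its present value at time 1 is $\alpha_n(t)b^j_n(t)$, which may be any real number. Let $N=\max_{j\ge1}\bar n^j$. We take $N\ge2$, $\bar n^0\le N$ and $0<d\le1$.

A *plan* for $[s,t)$ is a sequence of scenarios that serves exactly those periods. We count $s$ and $t$ among its replacement times. Let $V(s,t)$ be the largest value of such a plan, with $V(t,t)=0$. The error from forcing a replacement at time $u$ is

$$R(u)=\limsup_{t\to\infty}R(u,t),\qquad R(u,t)=V(1,t)-V(1,u)-V(u,t).$$

Similarly, the error of a first decision $x=\{j,1,n\}$ is

$$R(x)=\limsup_{t\to\infty}\,\big[V(1,t)-\alpha_n(1)b_n^j(1)-V(1+n,t)\big].$$

If $x$ begins an optimal plan for $[1,u)$, then $R(x)\le R(u)$, because $V(1+n,t)\ge V(1+n,u)+V(u,t)$.

When the scenario values are absolutely summable, $V(s,t)$ converges to the infinite horizon optimal value. Indeed, a plan can be extended forever, and an infinite strategy can be stopped at $t$, by changing only scenarios installed after $t-N$. In that case $R(u)$ is the quantity bounded by BLS. Our definition also covers problems whose total values diverge.

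A *rule with forecast to $T$* selects a first decision, possibly at random, from the data of the scenarios installed before $T$. We seek rules with small error.

## 3. Error Bounded Horizon Times

Let $a_n=1+d+\cdots+d^{n-1}$, with $a_0=0$.

**Definition:** The best equivalent annual values at time $t$ are

$$\gamma_n(t)=\max_j\frac{\alpha_n(t)b_n^j(t)}{d^{t-1}a_n},\qquad \gamma(t)=\max_{1\le n\le N}\gamma_n(t),$$

where $j$ ranges over the assets available at $t$ that can serve $n$ periods. The *static economic life* $L(t)$ is a fixed maximizer of $\gamma_n(t)$ over $n$. Technology is *improving* if each $\gamma_n(t)$ is nondecreasing in $t\ge2$.

Given numbers $p(\tau)$, subtract $p(\tau)$ from the cash flow of whichever asset serves period $\tau$. The transformed optimal values are

$$\tilde V(s,t)=V(s,t)-\sum_{\tau=s}^{t-1}d^{\tau-1}p(\tau).$$

Optimal plans and all errors are unchanged. We call the negative of a transformed value a *cost*. BLS use this device, following Shapiro and Wagner [1967].

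The first lemma is the standard regeneration argument. The second adapts the comparison made by BLS.

**Lemma 1:** If $s\ge u$, then $R(u)\le\max_{s\le v<s+N}R(u,v)$.

**Proof:** For $t\ge s+N$, an optimal plan for $[1,t)$ has a replacement time $v\in[s,s+N)$. Then $V(1,t)=V(1,v)+V(v,t)$ and $V(u,t)\ge V(u,v)+V(v,t)$. Hence $R(u,t)\le R(u,v)$. ∎

**Lemma 2:** Suppose every scenario installed at or after $S$ has nonnegative cost. Let $u$ maximize $\tilde V(1,\cdot)$ on $[S,S+N)$. Then $R(u,v)\le-\tilde V(u,v)$ for all $v\ge u$.

**Proof:** An optimal plan for $[1,v)$ has a replacement time $w\in[S,S+N)$. Thus $\tilde V(1,v)=\tilde V(1,w)+\tilde V(w,v)\le\tilde V(1,u)$. ∎

BLS take $p(\tau)=0$ for $\tau<T$, and $p(\tau)=\gamma^*(\tau)=\max_{T\le t\le\tau}\gamma(t)$ for $\tau\ge T$. They define $\epsilon(T)$ as the largest cost of a scenario with $T\le t$ and $t+n\le T+N$. Their Theorem 1 states that $R(u)\le\epsilon(T)$ for a particular maximizer $u$ of $\tilde V(1,\cdot)$ on $[T,T+N)$, provided that $\tilde V(t,\tau)$ is nondecreasing in $t\ge T$ for each $\tau$. We need only the following limiting form of that hypothesis.

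**Assumption 1:** Under the BLS transformation, the limits $\tilde V(t,\infty)$ exist, are finite, and are nondecreasing in $t$ on $[T,T+N)$.

**Definition:** $\delta(T)=-\tilde V(T,T+N-1)$.

One asset can serve $[T,T+N-1)$, so $0\le\delta(T)\le\epsilon(T)$.

**Theorem 1:** Suppose Assumption 1 holds, and write $\delta=\delta(T)$.

(a) If $u$ maximizes $\tilde V(1,t)+\delta t/N$ over $t\in[T,T+N)$, then $R(u)\le(1-1/N)\,\delta$.

(b) Let $U$ be uniform on $[0,\delta]$. Let $u$ be the last time in $[T,T+N)$ at which $\tilde V(1,\cdot)$ is within $U$ of its maximum on that interval. Then $\mathbb E\,R(u)\le\frac12(1-1/N)\,\delta$.

**Proof:** On $[T,T+N)$ put $F(t)=\max_s\tilde V(1,s)-\tilde V(1,t)$ and $G(t)=-\tilde V(t,\infty)$. Let $w$ minimize $F+G$. Every sufficiently long plan from time 1 has a replacement in this interval, so

$$R(u)=[F(u)-F(w)]+[G(u)-G(w)]. \tag{2}$$

The function $G$ is nonincreasing, and $G(T)\le\delta+G(T+N-1)$. The second bracket is therefore at most $\delta$ when $u<w$, and at most 0 when $u\ge w$.

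For (a), the choice of $u$ gives $F(u)-F(w)\le\delta(u-w)/N$. This is at most $-\delta/N$ when $u<w$, and at most $(1-1/N)\delta$ otherwise. The claim follows from (2).

For (b), the case $\delta=0$ is immediate, so let $\delta>0$. The event $u<w$ implies $U<F(w)$. Hence

$$\mathbb E[G(u)-G(w)]\le\delta\Pr(U<F(w))\le F(w),$$

and (2) gives $\mathbb E\,R(u)\le\mathbb E\,F(u)$.

Since $u$ is nondecreasing in $U$, it is constant on each of at most $N$ intervals that partition $[0,\delta]$. Let their lengths be $\lambda_i$. On each of them, $F(u)$ is at most the left endpoint. Therefore

$$\mathbb E\,F(u)\le\frac\delta2-\frac1{2\delta}\sum_i\lambda_i^2\le\frac\delta2-\frac{\delta}{2N}.\qquad∎$$

Contrary to a remark in BLS, improving technology does not imply Assumption 1. Take stationary data with a unique static economic life $L\ge2$, and add a positive constant to the equivalent annual value of every scenario installed at or after $T+L$. Then $\tilde V(T,\infty)=0$. Every asset installed at $T+L-1$ has positive cost, so $\tilde V(T+L-1,\infty)<0$.

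We now dispense with the assumption. The next bound uses two features of the forecast: the loss from early retirement and the amount of technological change.

**Definition:** For $0\le k<L(t)$, the loss from retiring $k$ periods early is

$$\sigma(t,k)=a_{L(t)-k}\,\big[\gamma(t)-\gamma_{L(t)-k}(t)\big].$$

For an interval $I$, let

$$\mu_I(q)=\max\{\sigma(t,k)/k:\ t\in I,\ 1\le k\le q,\ k<L(t)\},$$

with value 0 if the set is empty.

**Definition:** Let

$$\nu^+(t)=[\gamma(t+1)-\gamma(t)]^+,\qquad \nu^-(t)=\max_n\,[\gamma_n(t)-\gamma_n(t+1)]^+.$$

The technological change on $I$ is $\Delta(I)=\sum_{t,\,t+1\in I}[\nu^+(t)+\nu^-(t)]$.

For improving technology and $I\subseteq[2,\infty)$, $\Delta(I)$ is simply the increase of $\gamma$ across $I$.

**Theorem 2:** Let $S\ge N+2$ and $1\le q\le N$ be integers. Put $W=\lceil N^2/q\rceil$ and $I=[S-N,\,S+2N+W)$. Transform with $p(\tau)=0$ for $\tau<S$ and

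$$p(\tau)=\max_{\tau-N<t\le\tau}\gamma(t)\quad\text{for }\tau\ge S.$$

Let $u$ maximize $\tilde V(1,\cdot)$ on $[S,S+N)$. Then, for arbitrary data,

$$R(u)\le d^{S-1}N\,\big[\mu_I(q)+2\Delta(I)\big].$$

Neither $u$ nor the bound depends on scenarios installed after $I$.

**Proof:** Every scenario installed at or after $S$ has nonnegative cost. By Lemmas 1 and 2, it suffices to find a plan for $[u,v)$ whose cost is within the bound, for each $v\in[S+N+W,\,S+2N+W)$. Fix such a $v$, and note that $v-u>W$. The *bounding strategy* is built in three steps.

1. Put $y_0=u-N$, $L_i=L(y_i)$ and $y_{i+1}=y_i+L_i$. Let $M$ be the first index with $y_M-y_0\ge v-u$. The excess $X=y_M-y_0-(v-u)$ satisfies $0\le X<N$.

2. For $i<M$, choose integers $0\le k_i\le\min(q,L_i)$ with sum $X$. They exist because
$$\sum_{i<M}\min(q,L_i)\ge\frac qN\sum_{i<M}L_i\ge\frac{qW}{N}\ge N.$$

3. Put $n_i=L_i-k_i$, $t_0=u$ and $t_{i+1}=t_i+n_i$. Whenever $n_i>0$, install at $t_i$ the best asset for life $n_i$.

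This plan ends at $t_M=v$. Also $t_i-y_i=N-\sum_{l<i}k_l$ lies between 1 and $N$. Thus each asset is installed shortly after the time $y_i$ that determined its life.

A period $\tau\in[t_i,t_{i+1})$ contributes $d^{\tau-1}[p(\tau)-\gamma_{n_i}(t_i)]$ to the cost. Write

$$p(\tau)-\gamma_{n_i}(t_i)=[\gamma(y_i)-\gamma_{n_i}(y_i)]+[p(\tau)-\gamma(y_i)]+[\gamma_{n_i}(y_i)-\gamma_{n_i}(t_i)]. \tag{3}$$

Each $y_i$ with $i<M$ lies in $I$. The first bracket therefore contributes in total

$$\sum_{i:\,n_i>0}d^{t_i-1}\sigma(y_i,k_i)\le d^{S-1}\mu_I(q)\,X\le d^{S-1}N\mu_I(q).$$

For the second bracket, write $p(\tau)=\gamma(z)$ with $\tau-N<z\le\tau$. The bracket is at most $\sum_{y_i\le t<z}\nu^+(t)$ if $z\ge y_i$, and at most $\sum_{z\le t<y_i}\nu^-(t)$ if $z<y_i$. The third bracket is at most $\sum_{y_i\le t<t_i}\nu^-(t)$.

No term occurs in both of these estimates. Every index $t$ that occurs satisfies $t,t+1\in I$ and $\tau-2N<t<\tau$. A given $t$ thus occurs for fewer than $2N$ periods $\tau$. The last two brackets of (3) therefore contribute at most $2Nd^{S-1}\Delta(I)$. ∎

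Theorem 2 may also be applied after a preliminary transformation. For example, a common linear trend in the $\gamma_n(t)$ can be subtracted first, and then adds nothing to $\Delta(I)$.

Spreading a mismatch over many cycles is familiar from stationary models, as in Schwarz [1972]. Under technological change it has a price: a smaller $q$ lowers $\mu_I(q)$ but lengthens $I$. We balance the two effects under a budget on total change, a type of hypothesis used in another setting by Besbes, Gur and Zeevi [2015].

**Assumption 2:** For constants $K>0$, $D\ge0$ and $1\le\beta\le2$,

$$\sigma(t,k)\le K(k/N)^\beta\quad(2\le t<T,\ 0\le k<L(t)),\qquad N\Delta([2,T))\le D.$$

This assumption can be checked from the forecast. It places no restriction on scenarios installed at or after $T$.

**Theorem 3:** Suppose Assumption 2 holds and the number $\xi$ in (1) is at most $1/10$. Then the scenarios installed before $T$ determine a time $u\in[2,T)$ with

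$$R(u)\le27\,K\,d^T\xi^{\beta-1}.$$

The first decision of an optimal plan for $[1,u)$ obeys the same bound.

**Proof:** The hypothesis gives $N\ge10$, $\Lambda\ge10$ and $a_T=N\Lambda\ge100$. Take $q=\lceil6N\xi\rceil$, so that $q\le7N\xi<N$. The interval in Theorem 2 has length

$$W+3N\le\frac{N}{6\xi}+1+3N\le0.48\,\frac N\xi .$$

Consider the last $\lfloor a_T\rfloor-2$ periods before $T$. They lie in $[2,T)$ because $a_T\le T$, and there are at least $0.96N\Lambda$ of them. They therefore contain at least $\lfloor2\Lambda\xi\rfloor\ge\Lambda\xi$ disjoint intervals of length $W+3N$. One of these intervals, $I$, satisfies

$$N\Delta(I)\le\frac{D}{\Lambda\xi}\le K\xi^{\beta-1}.$$

Moreover, $N\mu_I(q)\le K(q/N)^{\beta-1}\le7K\xi^{\beta-1}$.

The corresponding $S$ satisfies $S-1\ge T-a_T$. Since $d\ge1-1/a_T$, we have $d^{S-1}\le d^T(1-1/a_T)^{-a_T}\le3d^T$. Theorem 2 now gives the constant $3(7+2)=27$. ∎

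To find an error bounded horizon for a tolerance $\epsilon$, extend the forecast until some $q$ and some $I\subseteq[2,T)$ bring the bound of Theorem 2 below $\epsilon$. When $d=1$, Theorem 5 below shows that very small tolerances may be unattainable by any rule.

## 4. Limits on Error Bounds

We first show that the constants in Theorem 1 are best possible. This remains true if only the first decision is binding and the forecast is arbitrarily long.

**Theorem 4:** Let $N\ge2$, $0<d\le1$, $\epsilon>0$ and $H\ge2$. There are $N$ problems that agree on all scenarios installed up to time $H$, satisfy Assumption 1 with $T=2$, and have $\delta(2)=\epsilon(2)=\epsilon$. Across these problems, each first decision has the errors $0,\epsilon/N,\ldots,(N-1)\epsilon/N$ in some order.

Thus every deterministic choice loses $(1-1/N)\epsilon$ in one of the problems. Every randomized choice loses at least half that amount in expectation in one of them.

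**Proof:** There is one challenger, no defender, and one problem for each $B\in[H+N,H+2N)$. Put $p(1)=p(2)=0$ and

$$p(\tau+1)=p(\tau)+\lambda d^{-\tau}\quad(2\le\tau\le B-2),\qquad p(\tau)=p(B-1)+\epsilon d^{1-B}\quad(\tau\ge B),$$

where $\lambda=\epsilon/\sum_{i<N}a_i$. For $s\ge2$ and $s+n\le B$,

$$\sum_{\tau=s}^{s+n-1}d^{\tau-1}[p(\tau)-p(s)]=\lambda\sum_{i<n}a_i\le\epsilon, \tag{4}$$

with equality when $n=N$. Measuring costs relative to $p$, define the scenario with installation time $s$ and life $n$ as follows.

- If $s=1$, its cost is $(n-1)\epsilon/N$.
- If $s\ge2$ and $s+n\le B$, its cost is $\epsilon$.
- If $s+n>B$, its equivalent annual value is $p(s)$.

Scenarios installed up to $H$ do not depend on $B$. By (4), $\gamma(s)=p(s)$ for all $s\ge2$, and life $N$ attains this value. Hence $p$ is exactly the BLS transformation for $T=2$.

A scenario with $s<B<s+n$ costs at least $\epsilon$, and one with $s\ge B$ costs nothing. Therefore $\tilde V(s,t)=0$ for $s\ge B$, and

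$$\tilde V(s,t)=-\epsilon\left\lceil\frac{\min(t,B)-s}{N}\right\rceil\qquad(2\le s<\min(t,B)).$$

This verifies Assumption 1, even in the stronger form stated by BLS. Also $\delta(2)=\epsilon(2)=\epsilon$.

Put $y=(B-1-n)/N$. A first life of $n$ periods, continued optimally, has total cost

$$\frac{(n-1)\epsilon}{N}+\epsilon\lceil y\rceil=\frac{(B-2)\epsilon}{N}+\epsilon(\lceil y\rceil-y).$$

Some $n$ makes $y$ an integer, so the error of life $n$ is $\epsilon(\lceil y\rceil-y)$. As $B$ varies, this takes each of the stated values. ∎

Next we show that Theorem 3 has the right order in all its parameters. In the example, new models appear twice per economic life, which creates two equally good replacement schedules. Moving from one to the other quickly requires poor lives. Moving slowly requires many purchases between model introductions. The same competition sets the energy of a kink in the Frenkel–Kontorova chain (see Braun and Kivshar [1998]), which suggested the construction.

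**Theorem 5:** Fix $N,T,d,K,D$ and $\beta\in[1,2]$ with $\xi\le1/10$. There are two problems with one challenger and improving technology that satisfy Assumption 2 and agree on all scenarios installed before $T$. Every rule with forecast to $T$, randomized or not, has expected error at least

$$10^{-6}\,K\,d^T\xi^{\beta-1}$$

in one of them.

**Proof:** Put $h=\lfloor N/4\rfloor$ and $L=2h$. Since $N,\Lambda\ge10$, we have $N/6\le h\le N/4$ and $d^N\ge1-N/a_T\ge0.9$. If $Y\le T+L$, then any times $s_i$ between 1 and $Y$ that are at least $h$ apart satisfy

$$\sum_i d^{Y-s_i}\le1+\frac{a_Y}h\le3+\frac{a_T}h\le7\Lambda. \tag{5}$$

*The two problems.* Let $Z=\{1+h,1+2h,\ldots\}$, and set

$$\eta=\frac{d^TD}{40\Lambda N},\qquad g(t)=\eta\sum_{z\in Z,\ z\le t}d^{1-z}.$$

The challenger installed at $t$ for $n\le N$ periods has equivalent annual value

$$g(t)-\frac{K}{a_n}\left(\frac{|n-L|}{N}\right)^\beta .$$

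For $e=0,1$, let $Y_e$ be the time in $[T,T+L)$ congruent to $1+eh$ modulo $L$. In problem $e$, replace $g(t)$ by a large constant $J$ for $t\ge Y_e$.

Technology is improving. For $t\ge2$ we have $L(t)=L$ and $\sigma(t,k)=K(k/N)^\beta$. By (5), $g(T-1)\le7\Lambda\eta d^{-T}\le D/N$. Hence Assumption 2 holds.

Splitting at $Y_e$ an asset that spans $Y_e$ gains at least $Jd^{Y_e-1}$, less a constant independent of $J$. For large $J$, every optimal plan that starts by $Y_e$ and ends after it therefore has a replacement at $Y_e$. Errors in problem $e$ can thus be computed with the horizon fixed at $Y_e$. From now on we consider only scenarios that end by that time.

*Costs.* Transform with $p(\tau)=g(\tau)-\frac12\eta a_hd^{1-\tau}$ when $\tau+1\in Z$, and $p(\tau)=g(\tau)$ otherwise. Give the defender physical life $h$ and cash flow $p(\tau)$ in period $\tau$, so that its scenarios cost nothing.

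For a challenger scenario with installation time $s$ and life $n$, put

$$k=|n-L|,\qquad \rho=k/N,\qquad \theta=(s+n-1)\bmod h.$$

Summing over the points of $Z$ in $(s,s+n]$ shows that its cost is

$$c=d^{s-1}K\rho^\beta+\eta\,\Sigma,\qquad \Sigma=\sum_{i\ge0:\ \theta+ih<n}\left(a_{\theta+ih}-\frac{a_h}{2}\right).$$

Suppose first that $k\le h/6$. Then $n\ge11h/6$, so $\Sigma$ has at least one term. If it has two or more, then $\Sigma\ge a_\theta$. If it has exactly one, then $\theta\ge n-h\ge5h/6$. In that case $a_\theta\ge\frac56a_h$, because $a_i/i$ is nonincreasing, and so $\Sigma\ge\frac25a_\theta$. Since $a_\theta\ge0.9\,\theta$, both cases give

$$c\ge d^{s-1}K\rho^\beta+\eta\theta/3\qquad(k\le h/6). \tag{6}$$

Suppose next that $k>h/6$. Then $\rho^\beta\ge1/36^2$. Also $d^{s-1}\ge0.9d^T$, and $D/\Lambda\le K/10$ gives $\eta\Sigma\ge-\eta h/2\ge-Kd^T/3200$. Hence

$$c\ge Kd^T\left(\frac1{1440}-\frac1{3200}\right)\ge\frac{Kd^T}{2880}\qquad(k>h/6). \tag{7}$$

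All costs are therefore nonnegative. An asset of life $L$ installed at a time congruent to 1 modulo $h$ costs nothing. Such assets lead from time 1 to $Y_0$. They also lead to $Y_1$ after the defender has served $h$ periods. So the optimal cost is zero in both problems.

*Changing schedules.* Let $\phi(t)$ be the distance from $t-1$ to the nearest multiple of $L$, and put

$$\Phi(t)=\min\{\max\{\phi(t),h/3\},\,2h/3\}.$$

Then $\Phi(Y_0)=h/3$ and $\Phi(Y_1)=2h/3$. Fix a first decision, and let $s_0\le N+1\le T$ be its retirement time. Choose $Y\in\{Y_0,Y_1\}$ with $|\Phi(Y)-\Phi(s_0)|\ge h/6$. We claim that every plan for $[s_0,Y)$ costs at least

$$Kd^Y\xi^{\beta-1}/155520. \tag{8}$$

By (7), we may assume that every asset in the plan has $k\le h/6$. Call an asset *active* if $\Phi(s+n)\ne\Phi(s)$. The function $\phi$ is 1-Lipschitz with period $L$, so

$$|\Phi(s+n)-\Phi(s)|\le|\phi(s+n)-\phi(s)|\le k.$$

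It follows that

$$\sum_{\text{active}}\rho\ge\frac{h}{6N}\ge\frac1{36}. \tag{9}$$

An active asset has $h/6<\phi(s+n)<5h/6$, since otherwise $\Phi$ would take the same value at both of its endpoints. Now $\theta$ equals $\phi(s+n)$ or $h-\phi(s+n)$, so $\theta>h/6$. By (6), each active asset satisfies

$$c\ge d^{s-1}K\rho^\beta+\frac{d^TD}{4320\Lambda}. \tag{10}$$

There are three cases, according to which term attains the maximum in (1).

1. Suppose $\xi=1/N$. Every active asset has $\rho\ge\xi$, so $c\ge Kd^Y\xi^{\beta-1}\rho$. Then (9) gives (8).

2. Suppose $\xi^\beta=D/(K\Lambda)$. Use the first term of (10) when $\rho\ge\xi$, and the second when $\rho<\xi$. In either event $c\ge Kd^Y\xi^{\beta-1}\rho/4320$, and (9) gives (8).

3. Suppose $\xi=1/\Lambda$. Installations are at least $h$ apart. By (5), the assets with $\rho<d^{Y-s}\xi/504$ contribute at most $1/72$ to the sum in (9). The other active assets thus contribute at least $1/72$. Since $0\le\beta-1\le1$, each of them has
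$$c\ge d^{s-1}K\rho\,\big(d^{Y-s}\xi/504\big)^{\beta-1}\ge Kd^Y\xi^{\beta-1}\rho/504.$$
This again gives (8).

Since $d^Y\ge0.9d^T$, every first decision has error at least $Kd^T\xi^{\beta-1}/172800$ in one of the two problems. Its error in the other is nonnegative. Averaging over the two problems completes the proof. ∎

In these problems, life $N$ has $|n-L|\ge N/2$. Consequently $\epsilon(T')\ge Kd^T/4$ for every $2\le T'\le T$. The ratio of the BLS expression to the bound of Theorem 3 is at least $\xi^{1-\beta}/108$, which is unbounded as $\xi\to0$ when $\beta>1$.

## 5. Applications in Vehicle and Tool Replacement

The vehicle study of BLS has $N=5$. Their Table 2 lists the transformed values of one challenger installed at the horizon. The values for lives four and five are $-1925.03$ and $-2459.44$. These entries give $\delta(T)\le1925.03$ and $\epsilon(T)\ge2459.44$. Table 1 compares the resulting bounds, all of which rest on Assumption 1.

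**TABLE 1: Vehicle Error Bounds**

| Bound | Dollars |
|---|---|
| BLS | at least 2459.44 |
| Theorem 1(a) | at most 1540.03 |
| Theorem 1(b), in expectation | at most 770.02 |

Theorem 2 is most useful for equipment that is replaced often relative to the interest rate. Consider a hypothetical tool with daily periods, $d=1$, $N=40$, purchase price $P$ and no salvage value. As in the gradient model of Terborgh [1949], its daily operating cost rises linearly with age, here by $P/450$ per day. Then $L(t)=30$ and $\sigma(t,k)=Pk^2/900$.

Suppose the initial operating cost of new tools falls, in any pattern, by at most $P/1500$ in total over the forecast. With $I=[2,T)$ and $T=122+\lceil1600/q\rceil$, Theorem 2 gives

$$R(u)\le\left(\frac{2q}{45}+\frac4{75}\right)P.$$

Table 2 lists the values, rounded up. In contrast, $\epsilon(T)\ge(29/30)^2P>0.93P$ at every horizon $T\ge2$.

**TABLE 2: Tool Error Bounds as a Fraction of Purchase Price**

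| $T$ (days) | 322 | 522 | 922 | 1722 |
|---|---|---|---|---|
| $q$ | 8 | 4 | 2 | 1 |
| Theorem 2 | 0.41 | 0.24 | 0.15 | 0.10 |

## 6. Summary

Under the hypothesis of BLS, the best multiple of $\epsilon(T)$ that can be guaranteed is $1-1/N$ for deterministic rules, and half of that in expectation for randomized rules.

Without that hypothesis, the error is controlled by the cost of early retirement and the technological change within the forecast. Under Assumption 2 with $\xi\le1/10$, and with no restriction on later technology, the minimax error has order $Kd^T\xi^{\beta-1}$. The constants in Theorems 3 and 5 have not been optimized, and the best constant for this rate remains open.
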